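# The Exact Price of a Breakup: Minimax Sample Complexity of Off-the-Grid Blind Demixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several devices send linearly encoded messages through unknown multipath channels, and one receiver must recover everything from $N$ samples of the sum. Suppose that user $i$ has message length $k_i$ and at most $s_i$ paths. The known convex guarantee needs $\sum_i s_ik_i$ samples up to logarithmic factors, although there are only $O(\sum_i(s_i+k_i))$ unknowns. This gap has been attributed to convex lifting. We show that if every channel must be handled, the correct count is a third quantity,
$$W=\max_{t\ge1}\ t\sum_{i:\,s_i\ge t}k_i .$$
Below $W$ samples, every continuous encoder and every decoder fail, even with pilots and known channels. With $W+4\sum_i s_i$ samples, almost every codebook permits blind recovery, with no separation between the delays. For Gaussian codebooks, well-separated delays and sufficiently long messages, a stable polynomial-time decoder works at $(1+\varepsilon)W$. Polylogarithmic message length suffices when the $s_i$ take a bounded number of values. The threshold $W$ equals $\sum_i s_ik_i$ for equal path counts, and can otherwise be smaller by an unbounded factor.

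## I. Introduction

Devices that send short, infrequent packets cannot spend much on channel training. Their receiver should separate the users, learn their channels and decode their messages from the payload alone. The basic design question is how many samples this takes.

Daei, Razavikia, Skoglund, Fodor and Fischione [1] formalized the task as *off-the-grid blind deconvolution and demixing* (OBDD). The receiver observes
$$y(n)=\sum_{i=1}^r h_i(n)\,(B_if_i)(n),\qquad h_i(n)=\sum_{l=1}^{s_i}c_i(l)\,e^{-j2\pi n\tau_l^i},\tag{1}$$
for $n=0,\dots,N-1$. The codebooks $B_i\in\mathbb C^{N\times k_i}$ are known. The messages $f_i$, the amplitudes $c_i$ and the delays $\tau^i_l\in[0,1)$ are not.

Two counts of the degrees of freedom (DoF) are contrasted in [1]. The *atomic DoF* $\sum_i s_ik_i$ governs the convex guarantee proved there. The *independent factor DoF* $\sum_i(s_i+k_i-1)$ is put forward as the inherent limit, and provable nonconvex methods are left as an open direction. We determine the inherent limit for the class of channels considered in [1], including its leading constant, and give a nonconvex method that reaches it.

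### A. Related Works

For one user, atomic norm minimization succeeds with $s^2k^2$ samples [2], later improved to $sk$ [3], up to logarithms. On-grid demixing is treated in [4]. Off the grid, [1] proves a bound of order $(k_+/k_-)\sum_i s_ik_i$ times a coherence parameter and four logarithms, for random messages. Here $k_\pm$ are the extreme message lengths. The nonconvex guarantee of [5], which allows a separate message on each path, has order $r^2s^2k^2$. The lower bounds of [6] for simultaneously structured signals concern combinations of convex penalties.

Additive counts are known under other hypotheses. The identifiability results of [7], [8] use generic bases for both factors, whereas the channel basis in (1) is fixed. The guarantees of [9], [10] depend on the spectral flatness of the channel. For channels with a known short run of consecutive taps, additive redundancy protects against every channel [11]. Ambiguities caused by sparsity are studied in [12].

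Our converse starts from the classical fact that a Dirac comb has a sparse spectrum [13]. The dimension counting follows the approach of [7], [8]. The decoder uses fresh samples in each round, as in [14], and exploits the fact that quadratic functionals of a $k$-dimensional regression vector can be estimated from about $\sqrt k$ samples [15]. Equation (7) below has the form of the effective-interference equations of [16].

### B. Contributions and Key Differences to Prior Works

To our knowledge, the following results are new.

1. We determine the minimax sample complexity of OBDD up to an additive $O(\sum_i s_i)$. We do so both for a fixed signal and for all signals at once (Theorem 1).
2. We attain the first threshold, with leading constant one, in polynomial time and with i.i.d. Gaussian codebooks (Theorem 2). The messages are arbitrary and the channels need not be flat.
3. We give nearly matching necessary and sufficient conditions for each individual set of channels (Proposition 1).

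The converse is short, and most of the work lies in matching it. Since $W$ can be far below $\sum_i s_ik_i$, the lifted linear system can be underdetermined even when all delays are known. Moreover, each user's energy may occupy only a small and unknown set of samples.

### C. Applications

1. *Multiple access.* Suppose that user $i$ is confined to $N_i$ private samples. Some residue class modulo $s_i$ holds at most $N_i/s_i$ of them, and a comb channel erases the rest. Orthogonal access therefore needs $\sum_i s_ik_i$ samples. Our results show that letting users interfere saves a factor of up to order $\log\max_i s_i$.
2. *Antenna arrays.* If all paths arrive from one direction, every antenna sees a multiple of (1). Without angular assumptions, extra antennas cannot lower the threshold.

### D. Outline

Section II fixes the model and Section III describes the decoder. Section IV states the guarantees, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

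### E. Notation

We write $S=\sum_i s_i$, $s_+=\max_i s_i$ and $k_I=\sum_{i\in I}k_i$. For a vector or matrix $Z$ with entries or columns $Z(0),\dots,Z(N-1)$, let
$$\check Z(\ell)=\frac1N\sum_n Z(n)e^{j2\pi n\ell/N},\qquad \|Z\|^2=\frac1N\sum_n\|Z(n)\|_2^2=\sum_{\ell=0}^{N-1}\|\check Z(\ell)\|_2^2 .$$
We call $Z$ *$d$-sparse* if at most $d$ of the $\check Z(\ell)$ are nonzero. A tuple of matrices is identified with their vertical stack. The spectral norm is $\|\cdot\|_{2\to2}$, the pointwise product is $\odot$, and $C$ denotes absolute constants.

## II. Problem Formulation

Let $\mathcal P_s\subset\mathbb C^N$ be the set of responses in (1) with at most $s$ paths. We assume throughout that $N\ge4s_+$, as the separation condition of [1] also requires. A response then determines its delays and amplitudes.

A tuple $H=(H_i)_{i=1}^r$ is *admissible* if $H_i=f_ih_i^{\mathsf T}\neq0$ with $f_i\in\mathbb C^{k_i}$ and $h_i\in\mathcal P_{s_i}$. Writing $b_n^{i\mathsf T}$ for row $n$ of $B_i$, the model becomes
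$$y=\mathcal B(H),\qquad \mathcal B(Z)(n)=\sum_i b_n^{i\mathsf T}Z_i(n).$$
The tuple is *identifiable* if no other admissible tuple gives the same $y$.

Put $K(t)=\sum_{i:s_i\ge t}k_i$ and define, with maxima over positive integers,
$$W=\max_t\ tK(t),\qquad W_{\rm u}=\max_t\ t\,\big(K(t)+K(t/2)\big).$$
Then $tK(t)\le W$ for all real $t>0$, so $2W\le W_{\rm u}\le3W$. Since $\sum_i s_ik_i=\sum_{t=1}^{s_+}K(t)$, we also have
$$\max\Big\{\sum_ik_i,\ s_+k_-\Big\}\le W\le\sum_i s_ik_i\le(1+\log s_+)W.\tag{2}$$

## III. Proposed Method

The decoder receives $y=\mathcal B(H)+w$, where $w$ is noise. It knows the codebooks and the bounds $s_i$. Its parameters are a slack $\varepsilon\in(0,1]$ and an integer precision $T\ge1$. Set
$$\varepsilon_0=\frac{\varepsilon}{20},\quad p=T+\lceil4\log_2N\rceil,\quad R=\frac{4p}{\varepsilon_0},\quad \sigma_i=s_i\lfloor2R+1\rfloor,\quad m=\frac{\varepsilon_0N}{4p}.$$

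**Taper.** Convolve the indicator of $[\varepsilon_0/4,\,1-\varepsilon_0/4]$ with $p$ copies of the uniform density on $[-1/R,1/R]$. Call the result $\psi$, and put $\omega(n)=\psi(n/N)$.

**Split.** Assign each index independently to one of the batches $\Omega_1,\dots,\Omega_{2p}$, each with probability $m/N$, and otherwise to $\Omega_0$. Let $\mathcal B_0$ be $\mathcal B$ restricted to the samples in $\Omega_0$.

Start from $Z=0$ and perform $p$ rounds of the following two steps.

**Channel step.** Take an unused batch $\Omega$ and form
$$V_i(\ell)=\check Z_i(\ell)+\frac1m\sum_{n\in\Omega}\big(\omega(n)y(n)-\mathcal B(Z)(n)\big)\,\overline{b_n^i}\,e^{j2\pi n\ell/N}.$$
Form $V_i'$ in the same way from a second unused batch, and set
$$G_i(\ell,\ell')=V_i(\ell)^{\mathsf H}V_i'(\ell').$$
Let $\Gamma_i$ index the $\sigma_i$ largest values of $|G_i(\ell,\ell)|$, and let $\hat\alpha_i^2$ be their sum. Write a best rank-one approximation of $G_i$ on $\Gamma_i\times\Gamma_i$ as $x\hat a_i^{\mathsf T}$ with $\|\hat a_i\|_2=1$. Let $\hat h_i$ be the $\sigma_i$-sparse vector with Fourier coefficients $\hat a_i$.

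**Message step.** Solve the convex problem
$$\min_{d_1,\dots,d_r}\ \big\|(\omega\odot y)|_{\Omega_0}-\mathcal B_0\big((d_i\hat h_i^{\mathsf T})_i\big)\big\|_2\quad\text{s.t.}\quad\|d_i\|_2\le2\hat\alpha_i,\tag{3}$$
and set $Z_i=d_i\hat h_i^{\mathsf T}$.

The constraints in (3) limit the harm done by weak users whose channels have not yet been learned. It suffices to solve (3) to additive accuracy $\varrho=2^{-T}N^{-3}$, so the running time is polynomial in $N$ and $T$.

## IV. Performance Guarantee

Our first result locates the threshold. Its positive parts need no separation.

**Theorem 1.**

**(a)** *If $N<W$, there are channels with delay separation at least $1/s_+$ for which $H$ is not identifiable, whatever the codebooks and messages. For these channels, no continuous encoders $\mathbb C^{k_i}\to\mathbb C^N$ make $y$ an injective function of the messages.*

**(b)** *If $N\ge W+4S$, each admissible tuple is identifiable for Lebesgue-almost every choice of codebooks.*

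**(c)** *If $N\ge W+6S$, there is a codebook distribution, not i.i.d., under which each admissible tuple is recovered exactly with probability one in $\mathrm{poly}(N)$ arithmetic operations.*

**(d)** *If $N<W_{\rm u}$, no codebooks make all admissible tuples identifiable. If $N\ge W_{\rm u}+8S$, almost all codebooks do.*

Proof. See Appendix B.

The guarantee for the decoder of Section III rests on three assumptions.

1. **Codebooks.** All entries are independent $\mathcal{CN}(0,1)$.
2. **Minimum separation.** The delays of each user are at wrap-around distance at least $\Delta\in(0,1]$ from one another. Different users may share delays.
3. **Signals.** The tuple $H$ and the noise $w$ are fixed. They are scaled so that $\|f_i\|_2=1$ and $\|c_i\|_1\le1$.

Let $J$ be the number of intervals $[(1+\varepsilon_0)^a,(1+\varepsilon_0)^{a+1})$, $a=0,1,\dots$, that contain some $s_i$. Put $Q=(1+1/\varepsilon_0)^J$.

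**Theorem 2.** *There is an absolute constant $C_0$ such that, if*
$$N\ge(1+\varepsilon)\big(W+\Delta^{-1}\big)\qquad\text{and}\qquad k_-\ge(QT\log N)^{C_0},\tag{4}$$
*then with probability at least $1-1/N$ the output of the decoder satisfies*
$$\big\|Z-\big(f_i(\omega\odot h_i)^{\mathsf T}\big)_i\big\|\le2^{-T}+C\varepsilon^{-1}\sqrt Q\,\|w\|_\infty.\tag{5}$$

Proof. See Appendix C.

Theorem 1(b) comes from a criterion for individual channels. For a nonempty set $I$ of users, let $u_I$ count the samples $n$ at which $h_i(n)\ne0$ for some $i\in I$.

**Proposition 1.** *Let $\beta=1-2S/(N-2s_+)$. If $u_I<k_I$ for some $I$, then $H$ is not identifiable for any codebooks. If $\beta u_I\ge k_I$ for all $I$, then $H$ is identifiable for almost all codebooks.*

Proof. See Appendix A.

The channels in Theorem 1(a) spread their delays over all of $[0,1)$, as [1] permits. Confining the delays does not restore the additive count for stable decoders.

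**Proposition 2.** *Let $0<\vartheta\le1$ and $N\ge\lceil s_+/\vartheta\rceil$, and let $a\ge1$ be an integer with $6aN<W$. There are channels with delays in $[0,\vartheta)$, separation at least $\vartheta/(2s_+)$ and $\|h_i\|_\infty=\|c_i\|_1=1$ that have the following property. For all codebooks, some unit vector $(d_i)_i$ satisfies*
$$\Big\|\sum_ih_i\odot B_id_i\Big\|_2\le2^{-a}\,\big\|[B_1,\dots,B_r]\big\|_{2\to2}.$$

Proof. See Appendix D.

Polynomially bounded noise amplification thus requires $N\log N\gtrsim W$, whatever the delay spread.

**Remark 1** (Discussion about DoF). If the responses have no zeros, Proposition 1 gives identifiability from $\sum_ik_i+4S$ samples. The independent factor DoF therefore has the right order for generic channels. It is not attainable over the class in [1, Theorem 1], which contains the channels of Theorem 1(a). For equal $s_i$, the atomic DoF is necessary for every method.

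**Remark 2** (Discussion about the assumptions in Theorem 2). The number $J$ is at most the number of distinct $s_i$. For bounded $J$, fixed $\varepsilon$ and $T=O(\log N)$, condition (4) asks only for polylogarithmic message length, however large $r$ and $s_+$ are. In general $J=O(1+\varepsilon^{-1}\log s_+)$, so for fixed $\varepsilon$ the number $Q$ is polynomial in $s_+$. By (6) below, the sine of the angle between $d_i$ and $f_i$ is at most $\sqrt{N/W}/\|c_i\|_2$ times the right side of (5).

**Remark 3** (Comparison with [1, Theorem 1]). The separation assumed in [1] gives $\Delta^{-1}\le N/4$. The sample condition in (4) then holds once $N\ge\frac{4(1+\varepsilon)}{3-\varepsilon}W$. For $\Delta^{-1}=o(W)$, it matches Theorem 1(a) in the leading constant. The result of [1] remains complementary: it treats bounded codebook distributions and messages of any length, and it gives exact recovery. By (2) and Theorem 1(a), its bound is minimax optimal apart from its coherence, $k_+/k_-$ and logarithmic factors.

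## V. Numerical Examples

The table evaluates the formulas above and involves no simulation. The threshold for a fixed signal lies between the two middle columns.

| Parameters | Independent factor DoF | $W$ | $W+4S$ | Atomic DoF |
|---|---|---|---|---|
| $r=4,\ s_i=3,\ k_i=5$ | 28 | 60 | 108 | 60 |
| $r=100,\ s_i=10,\ k_i=1000$ | 100,900 | 1,000,000 | 1,004,000 | 1,000,000 |
| $r=8,\ s_i=2^{i+1},\ k_i=100\cdot2^{8-i}$ | 26,512 | 102,000 | 106,080 | 409,600 |

In the last row, each of the earlier counts is off by a factor of about four.

## VI. Conclusion and Future Directions

The minimax sample complexity of OBDD is $W+O(S)$. For long messages, blindness and polynomial running time do not change its leading term. Two questions remain open. One is the exact additive term. The other is whether i.i.d. codebooks can be decoded efficiently at $(1+\varepsilon)W$ without the separation and message-length conditions in (4).

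## Appendix A: Proof of Proposition 1

*Proof road-map.* A competing tuple that differs from $H$ on few samples must satisfy few equations. We show that it also has proportionally few free channel parameters.

*Proof details.* All sets below are semialgebraic, and dimension means real dimension.

**Lemma 1.** *A nonzero $h\in\mathcal P_s$ has at least $\lfloor N/s\rfloor$ nonzero entries. If $N>2s$, $v\in\mathbb C^N$ and $U$ is a set of indices, then*
$$\dim\{h\in\mathcal P_s:\ h=v\text{ outside }U\}\le\frac{4s|U|}{N-2s}.$$

*Proof.* Vandermonde matrices with distinct nodes are invertible, so a nonzero $h\in\mathcal P_s$ never has $s$ consecutive zeros. This gives the first claim.

Among $\lfloor N/2s\rfloor$ disjoint windows of length $2s$, one contains at most $2s|U|/(N-2s)$ points of $U$. If two members of the set agree at these points, their difference lies in $\mathcal P_{2s}$ and vanishes on the window. They are therefore equal. Evaluation at these points is thus injective on the set. ∎

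The *support* of a tuple $D$ is $\{n:D(n)\ne0\}$.

**Lemma 2.** *Let $\mathcal D$ be a semialgebraic set of tuples with common support $U$, and suppose that $\dim\mathcal D<2|U|$. For almost all codebooks, $\mathcal B(D)\neq0$ for every $D\in\mathcal D$.*

*Proof.* For fixed $D$, the equation $\mathcal B(D)=0$ imposes $|U|$ independent complex linear conditions on the codebooks, since different samples involve different rows. The set of solution pairs $(D,B)$ therefore has smaller dimension than the codebook space. Its projection onto that space is a null set. ∎

Suppose that $u_I<k_I$. The linear map $(d_i)_{i\in I}\mapsto\sum_{i\in I}h_i\odot B_id_i$ has rank at most $u_I$. Adding a small nonzero kernel vector to the messages gives another admissible tuple with the same $y$.

Suppose now that $\beta u_I\ge k_I$ for all $I$, so that $\beta>0$. Consider an admissible $H'\ne H$ with $H_i'=f_i'h_i'^{\mathsf T}$. Let $U$ be the support of $H-H'$, and let $I$ be the set of users for which $f_i'$ is not parallel to $f_i$.

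- For $i\in I$, both $h_i$ and $h_i'$ vanish outside $U$. We scale $f_i'$ so that its first nonzero entry is one.
- For $i\notin I$, we take $f_i'=f_i$. Then $h_i'=h_i$ outside $U$.

By Lemma 1, the competitors with given $(U,I)$ form a set of dimension at most
$$2\sum_{i\in I}(k_i-1)+2(1-\beta)|U|.$$
This is less than $2|U|$. Indeed, if $I$ is empty we use $\beta>0$, and otherwise we use $k_I\le\beta u_I\le\beta|U|$. Lemma 2, applied to the finitely many pairs $(U,I)$, completes the proof. ∎

## Appendix B: Proof of Theorem 1

We use the comb
$$\chi_t(n)=\frac1t\sum_{l=0}^{t-1}e^{-j2\pi(n+1)l/t}.$$
It has $t$ paths with separation $1/t$. It equals one at the $\lfloor N/t\rfloor$ indices with $t\mid n+1$, and zero elsewhere.

**(a)** Choose $t$ with $tK(t)=W$. Give the channel $\chi_t$ to all users in $I=\{i:s_i\ge t\}$, and a single path to the others. Then $u_I=\lfloor N/t\rfloor<k_I$, and Proposition 1 applies.

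For continuous encoders, fix the messages outside $I$. The remaining messages affect $y$ through a continuous map $\mathbb C^{k_I}\to\mathbb C^{u_I}$. By invariance of domain, this map is not injective.

**(b)** Given $I$, let $t=\min_{i\in I}s_i$. Lemma 1 gives $u_I\ge\lfloor N/t\rfloor\ge(N-2s_+)/t$. Hence
$$\beta u_I\ge\frac{N-2s_+-2S}{t}\ge\frac Wt\ge K(t)\ge k_I,$$
and Proposition 1 applies.

**(c)** Divide the first $2S$ samples into private windows of lengths $2s_i$. On window $i$, let all rows of $B_i$ equal one Gaussian vector, and let the other codebooks vanish. Take all remaining entries to be independent Gaussians.

Almost surely, window $i$ shows $2s_i$ consecutive samples of a nonzero multiple of $h_i$. Prony's linear recurrence extends them to all $n$. The remaining $N-2S\ge W+4S$ samples then give a linear system for the correspondingly rescaled messages. Its solution is unique almost surely, because a kernel vector would contradict (b) on those samples.

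**(d)** *Necessity.* Choose $t\le2s_+$ attaining $W_{\rm u}$, and set $\chi_t'(n)=e^{-j\pi n/t}\chi_t(n)$. Since $N\ge2t$, the vectors $\chi_t,\chi_t'\in\mathcal P_t$ are linearly independent. Consider the tuples
$$D_i=\begin{cases}d_i\chi_t^{\mathsf T}+d_i'\chi_t'^{\mathsf T},&s_i\ge t,\\ d_i\chi_t^{\mathsf T},&t/2\le s_i<t,\\0,&s_i<t/2.\end{cases}$$
They form a complex vector space of dimension $K(t)+K(t/2)>\lfloor N/t\rfloor$. All of them are supported on the comb, so $\mathcal B(D)=0$ for some $D\ne0$.

Each $D_i$ is a difference of two admissible matrices. This is clear if $s_i\ge t$ or $D_i=0$. In the middle case, divide the $t$ paths into two nonempty groups of at most $s_i$ paths. Two distinct admissible tuples therefore give the same $y$.

*Sufficiency.* Let $D\ne0$ be a difference of admissible tuples, with support $U$. Each nonzero $D_i$ has one of two forms:

- $D_i=fg^{\mathsf T}$, where $0\ne g\in\mathcal P_{2s_i}$ vanishes outside $U$. Put $t_i=2s_i$.
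- $D_i=fh^{\mathsf T}-f'h'^{\mathsf T}$, where $f,f'$ are independent and the nonzero vectors $h,h'\in\mathcal P_{s_i}$ vanish outside $U$. Put $t_i=s_i$.

Let $t=\min_it_i$. By Lemma 1, $|U|\ge(N-4s_+)/t$. Users of the first form have $s_i\ge t/2$, and users of the second have $s_i\ge t$. By Lemma 1 again, the differences with given $U$ and given forms have dimension less than
$$2\big(K(t)+K(t/2)\big)+\frac{8S|U|}{N-4s_+}\le\frac{2W_{\rm u}+8S}{N-4s_+}\,|U|\le2|U|.$$
Lemma 2 finishes the proof. ∎

## Appendix C: Proof of Theorem 2

*Proof road-map.* The taper makes each channel sparse on a grid, up to a negligible error. We next show that the problem with known channels is well conditioned at $(1+\varepsilon)W$ samples. This is the only place where the sharp constant matters. We then show that the channel step reduces the error by a power of $k_-$, and that the message step loses much less than this gain.

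*Proof details.* Write $L=\log N$ and $\Lambda=QTL$. The constants $C$ do not depend on $C_0$, which is chosen last. By (2) and (4),
$$r\le N,\qquad \sigma_+:=\max_i\sigma_i\le\Lambda^CN/k_-,\qquad\sum_i\sigma_ik_i\le\Lambda^CN.$$

### A. Quoted results

Besides Bernstein's inequality and Gaussian concentration, we use four published facts.

**(F1)** [17] If $h$ has amplitudes $c$ and separation $\Delta$, its energy on any $N_1$ consecutive samples is at least $(N_1-1-\Delta^{-1})\|c\|_2^2$.

**(F2)** [18] Let $\Omega$ contain each index independently with probability $m/N$, where $m\ge C\zeta^{-2}dL^5$ and $\zeta\le1/2$. With probability at least $1-N^{-10}$, every $d$-sparse $z\in\mathbb C^N$ satisfies
$$\Big|\frac1m\sum_{n\in\Omega}|z(n)|^2-\|z\|^2\Big|\le\zeta\|z\|^2.$$

**(F3)** [18], [19] Let $[X]_d$ be the largest spectral norm of a $d\times d$ principal submatrix of $X$. For at most $N_1$ vectors $x_n\in\mathbb C^{N_1}$ and independent random signs,
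$$\mathbb E\Big[\sum_n\pm x_nx_n^{\mathsf H}\Big]_d\le C\sqrt d\,\log^2(2N_1)\,\max_n\|x_n\|_\infty\Big[\sum_nx_nx_n^{\mathsf H}\Big]_d^{1/2}.$$

**(F4)** [20, Sec. 3] Let $Y$ have at most $N$ rows and columns, and independent centered circular Gaussian entries of variance at most $v_*\le1$. Suppose that the variances sum to at most $1$ in each row and to $c^2\in(1,4]$ in each column. With probability at least $1-N^{-2}$,
$$s_{\min}(Y)\ge c-1-Cv_*^{1/4}L^{3/4}.$$
This is the smallest singular value bound of [20], specialized to independent entries.

Apply (F2) to all $2p$ batches, with $d=3\sigma_+$ and $\zeta^2=C\sigma_+L^5/m\le\Lambda^C/k_-$. From now on, fix a split for which it holds.

### B. Reduction to a grid

The function $\psi$ takes values in $[0,1]$ and vanishes outside $(0,1)$. It equals one on $[\varepsilon_0/2,1-\varepsilon_0/2]$. Its Fourier transform obeys $|\hat\psi(x)|\le(R/(2\pi|x|))^p$.

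The Fourier coefficients of $\psi(x)e^{-j2\pi N\tau x}$ on $[0,1]$ are $\hat\psi(\ell+N\tau)$. Those with $|\ell+N\tau|>R$ have total modulus at most $2(1+R)(2\pi)^{-p}\le\varrho$. Discarding them for every path gives a $\sigma_i$-sparse vector $\tilde h_i$ with
$$\|\omega\odot h_i-\tilde h_i\|_\infty\le\varrho\|c_i\|_1.$$

Put $\tilde H_i=f_i\tilde h_i^{\mathsf T}$ and write $\omega\odot y=\mathcal B(\tilde H)+z$. With probability at least $1-N^{-2}$, we have $\|B_if_i\|_2\le2\sqrt N$ for all $i$. In that case $\|z\|\le\|w\|_\infty+2N\varrho$.

By (F1), (4) and $\|c_i\|_1^2\le s_i\|c_i\|_2^2$,
$$\|\omega\odot h_i\|_2^2\ge\big((1-\varepsilon_0)N-2-\Delta^{-1}\big)\|c_i\|_2^2\ge(1+17\varepsilon_0)W\|c_i\|_2^2\ge(1+17\varepsilon_0)\frac W{s_i}\|c_i\|_1^2.\tag{6}$$
By (F2), the batches together hold at most a fraction $\varepsilon_0$ of the energy of $\tilde h_i$. Also $\|\tilde h_i\|_\infty\le(1+\varrho)\|c_i\|_1$. Thus $g_i=\tilde h_i/\|\tilde h_i\|_\infty$ satisfies
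$$|g_i(n)|\le1,\qquad\sum_{n\in\Omega_0}|g_i(n)|^2\ge(1+\varepsilon_0)^3\,\frac W{s_i}.$$

### C. Conditioning at the threshold

The next lemma divides the samples fractionally among the users, giving each user slightly more than its message length.

**Lemma 3.** *There are $q_i>0$ such that $v_n=1+\sum_iq_i|g_i(n)|^2$ is at most $Q$ for all $n$, and*
$$\sum_{n\in\Omega_0}\frac{q_i|g_i(n)|^2}{v_n}=(1+\varepsilon_0)k_i\qquad\text{for all }i.\tag{7}$$

*Proof.* Minimize
$$\sum_{n\in\Omega_0}\log v_n-(1+\varepsilon_0)\sum_ik_i\log q_i$$
over $q\in(0,Q]^r$. A minimizer exists because the objective diverges as any $q_i\to0$. At the minimizer, (7) holds with "$\le$", and with equality whenever $q_i<Q$. It therefore suffices to prove that $1+\sum_iq_i\le Q$.

Take one of the $J$ occupied intervals $[t,(1+\varepsilon_0)t)$. Let $P$ be the sum of the $q_i$ with $s_i$ in this interval, and let $x_n\le P$ be the corresponding sum of $q_i|g_i(n)|^2$. Put
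$$A=1+\sum_{s_i<t}q_i,\qquad x_n'=\sum_{s_i\ge t}q_i|g_i(n)|^2\ge x_n.$$
Then $v_n\le A+x_n'$. Summing the inequalities over all users with $s_i\ge t$ gives
$$(1+\varepsilon_0)\frac Wt\ge\sum_{n\in\Omega_0}\frac{x_n'}{A+x_n'}\ge\sum_{n\in\Omega_0}\frac{x_n}{A+P}\ge\frac P{A+P}\,(1+\varepsilon_0)^2\frac Wt .$$
Hence $A+P\le(1+1/\varepsilon_0)A$. Applying this to the $J$ intervals in increasing order proves the claim. ∎

**Lemma 4.** *Let $\kappa_0=6\sqrt Q/\varepsilon_0$. There is $\kappa_1\in[1,\Lambda^C]$ such that the following hold with probability at least $1-2N^{-2}$.*

1. *If $X_i=x_i\tilde h_i^{\mathsf T}$ for all $i$, then $\|\mathcal B_0(X)\|_2\ge\sqrt N\|X\|/\kappa_0$.*
2. *If each $X_i$ is $2\sigma_i$-sparse, then $\|\mathcal B(X)\|_2\le\kappa_1\sqrt N\|X\|$.*

*Proof.* Let $Y$ have rows indexed by $n\in\Omega_0$, with blocks $\sqrt{q_i/(k_iv_n)}\,g_i(n)b_n^{i\mathsf T}$. Its entries have variance at most $1/k_-$. The variances sum to at most one in each row and, by (7), to $1+\varepsilon_0$ in each column. By (F4) and (4), $s_{\min}(Y)\ge\varepsilon_0/4$. Since $v_n\ge1$,
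$$\big\|\mathcal B_0\big((x_ig_i^{\mathsf T})_i\big)\big\|_2^2\ge\frac{\varepsilon_0^2}{16}\sum_i\frac{k_i}{q_i}\|x_i\|_2^2.$$
Equation (7) and $v_n\le Q$ give $k_i/q_i\ge\|g_i\|_2^2/(2Q)$. This proves the first claim.

For the second, regard $\mathcal B$ as acting on the array of Fourier coefficients of $X$. Its rows are independent, with entries $b_n^i(a)e^{-j2\pi n\ell/N}$, and its expected Gram matrix is $NI$. The largest squared entry has expectation at most $CL$.

Let $F$ be the supremum of $\|\mathcal B(X)\|_2^2$ over unit arrays with at most $d=2\sum_i\sigma_ik_i$ nonzero entries. Symmetrization, (F3) and the Cauchy–Schwarz inequality give
$$\mathbb EF\le N+C\sqrt{dL^5\,\mathbb EF}.$$
Thus $\mathbb EF\le2N+CdL^5\le\Lambda^CN$. Finally, $\sqrt F$ is a $\sqrt N$-Lipschitz function of the codebooks, so Gaussian concentration applies. ∎

### D. The channel step

Let $a_i$ be the vector of Fourier coefficients of $\tilde h_i$, and let $\alpha_i=\|a_i\|_2$. Set
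$$\delta_*=2^{-T-1}+16\kappa_0\|w\|_\infty.$$

**Lemma 5.** *Condition on the codebook rows in $\Omega_0$ and in all earlier batches. Suppose that $\|\tilde H-Z\|\le\delta$, where $\delta\ge\delta_*$. With probability at least $1-N^{-5}$, there are $\xi_i\ge0$ such that*
$$\operatorname{dist}(a_i,\mathbb C\hat a_i)\le10\xi_i,\qquad|\hat\alpha_i-\alpha_i|\le7\xi_i,\qquad\sum_i\xi_i^2\le\eta^2\delta^2,$$
*where $\eta=\Lambda^Ck_-^{-1/4}$.*

*Proof.* The tuple $D=\tilde H-Z$ is fixed by the conditioning, and each $D_i$ is $2\sigma_i$-sparse. Write
$$V_i(\ell)=a_i(\ell)f_i+M_i(\ell)+E_i(\ell),\qquad M_i(\ell)=\frac1m\sum_{n\in\Omega}D_i(n)e^{j2\pi n\ell/N}-\check D_i(\ell).$$
Define $M_i'$ and $E_i'$ likewise for the second batch.

*The deterministic part.* Apply (F2) to each row of $D_i$. For every set $\Gamma$ of at most $\sigma_i$ indices, this gives
$$\sum_{\ell\in\Gamma}\|M_i(\ell)\|_2^2\le\zeta^2\|D_i\|^2.$$

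*The random part.* By (F2), $|\Omega|\le2m$ and $\sum_{n\in\Omega}\|D(n)\|_2^2\le2m\delta^2$. Sparsity gives $\|D(n)\|_2^2\le2\sigma_+\delta^2$.

Fix a unit vector $u$. The mean of $u^{\mathsf H}E_i(\ell)$ comes only from the truncation in Subsection B and has modulus at most $2\varrho$. Its centered part is $1/m$ times a sum of independent terms, with subexponential norms at most $C(\|D(n)\|_2+\delta)$. Since $m\ge\sigma_+L$, Bernstein's inequality gives
$$|u^{\mathsf H}E_i(\ell)|\le\nu:=C\delta\sqrt{L/m}\tag{8}$$
with probability at least $1-N^{-10}$.

Apply (8) to $E_i(\ell)$ in the directions of $f_i$, the vectors $M_i'(\ell')$ and the coordinate vectors. In particular, $\|E_i(\ell)\|_2\le\sqrt{k_i}\,\nu$. Then condition on the first batch, and apply (8) to $E_i'(\ell')$ in the directions of $f_i$, $M_i(\ell)$ and $E_i(\ell)$. There are at most $CN^3$ events in total. Assume that all of them hold.

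Define
$$e_i(\ell)=k_i^{1/4}\nu+\|M_i(\ell)\|_2+\|M_i'(\ell)\|_2,\qquad\xi_i^2=3\sigma_i\sqrt{k_i}\,\nu^2+6\zeta^2\|D_i\|^2.$$
On any $\sigma_i$ indices, $e_i$ has Euclidean norm at most $\xi_i$. Since $\sum_i\sigma_i\sqrt{k_i}\le\Lambda^CN/\sqrt{k_-}$, we have $\sum_i\xi_i^2\le\eta^2\delta^2$.

We now drop the index $i$. Expanding $G$ gives
$$\big|G(\ell,\ell')-\overline{a(\ell)}a(\ell')\big|\le|a(\ell)|e(\ell')+e(\ell)|a(\ell')|+e(\ell)e(\ell').\tag{9}$$
On the diagonal, this implies
$$|a(\ell)|-3e(\ell)\le|G(\ell,\ell)|^{1/2}\le|a(\ell)|+e(\ell).\tag{10}$$

*Selection.* Let $\Sigma$ be a set of $\sigma$ indices containing the support of $a$. The sets $\Sigma\setminus\Gamma$ and $\Gamma\setminus\Sigma$ have equal size, and the diagonal of $G$ is at least as large in modulus on the second. By (10), the part of $a$ outside $\Gamma$ has norm at most $4\xi$.

Let $a'$ be the part of $a$ on $\Gamma$, and let $\alpha'=\|a'\|_2$. By (10), $|\hat\alpha-\alpha'|\le3\xi$. Hence $|\hat\alpha-\alpha|\le7\xi$.

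*Rank-one approximation.* By (9), the selected block of $G$ is within $2\alpha'\xi+\xi^2$ of $\overline{a'}a'^{\mathsf T}$ in spectral norm. Its best rank-one approximation is within twice that distance. Multiplying on the left by $a'^{\mathsf T}/\alpha'$ yields
$$\alpha'\operatorname{dist}(a',\mathbb C\hat a)\le4\alpha'\xi+2\xi^2.$$
The distance is also at most $\alpha'$, so it is at most $6\xi$. Adding the omitted part of $a$ gives $10\xi$. ∎

### E. The message step

Assume the conclusions of Lemmas 4 and 5. Put $\theta=1/(40\kappa_0\kappa_1)$ and $\gamma=\eta\delta/\theta$. Call user $i$ *strong* if $\xi_i\le\theta\alpha_i$, and *weak* otherwise.

For a strong user, $\hat h_i$ is within $10\theta$ of a multiple of $\tilde h_i$ in the norm $\|\cdot\|$, and the difference is $2\sigma_i$-sparse. Let $X_i=x_i\hat h_i^{\mathsf T}$ for strong users and $X_i=0$ for weak users. The two parts of Lemma 4 give
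$$\frac{\|\mathcal B_0(X)\|_2}{\sqrt N}\ge\Big(\frac{1-10\theta}{\kappa_0}-10\theta\kappa_1\Big)\|X\|\ge\frac{\|X\|}{2\kappa_0}.\tag{11}$$

Define a reference tuple $Z^\circ$ as follows. For a strong user, replace $\tilde h_i$ in $\tilde H_i$ by its projection onto $\mathbb C\hat h_i$. For a weak user, put $Z_i^\circ=0$. Then $\|Z^\circ-\tilde H\|\le\gamma$. The tuple $Z^\circ$ is feasible in (3), since $\alpha_i\le2\hat\alpha_i$ for strong users.

Let $Z^+$ be the computed solution of (3), and put $z_*=\|w\|_\infty+3N\varrho$. Comparing its objective value with that of $Z^\circ$ gives
$$\|\mathcal B_0(Z^+-Z^\circ)\|_2\le2\sqrt N(\kappa_1\gamma+z_*).$$
For a weak user, the constraint gives $\|Z_i^+\|\le2(\alpha_i+7\xi_i)\le4\xi_i/\theta$. The weak part of $Z^+$ therefore has norm at most $4\gamma$. Removing this part and applying (11) to the rest, we obtain
$$\|Z^+-\tilde H\|\le2\kappa_0(6\kappa_1\gamma+2z_*)+5\gamma\le680\,\kappa_0^2\kappa_1^2\,\eta\,\delta+4\kappa_0z_*.$$

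For $C_0$ large enough, the first term is at most $\delta/4$ and the second is at most $\delta_*/4$. Hence $\|Z^+-\tilde H\|\le\delta/2$.

Initially the error is $\|\tilde H\|\le N$. By induction, after $t$ rounds it is at most $\max\{2^{-t}N,\delta_*\}$, which equals $\delta_*$ at $t=p$. Undoing the truncation adds at most $\sqrt r\,\varrho\le2^{-T-1}$, and (5) follows. The failure probabilities sum to less than $1/N$. ∎

## Appendix D: Proof of Proposition 2

Choose $t$ with $tK(t)=W$, and put $q=\lceil t/\vartheta\rceil$ and $u=\lceil t/a\rceil$. Give every user with $s_i\ge t$ the channel
$$h(n)=\Big(\frac1u\sum_{l=0}^{u-1}e^{-j2\pi nl/q}\Big)^a,$$
and give the others the constant response $1$. The channel $h$ has $a(u-1)+1\le t$ paths. Its delays lie in $[0,\vartheta)$ with spacing $1/q$, and its amplitudes are positive and sum to one.

If $n/q$ is at distance at least $1/u$ from the integers, then $|h(n)|\le2^{-a}$. The number of other samples is at most
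$$\Big\lceil\frac Nq\Big\rceil\Big(\frac{2q}u+1\Big)\le\frac{6N}u\le\frac{6aN}t<K(t).$$
Hence some unit vector $(d_i)_i$, supported on the users with $s_i\ge t$, makes $\sum_iB_id_i$ vanish on all of those samples. This vector satisfies the claim. ∎
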